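\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Acceleration at the Lanczos Rate for Nonlinear Optimization on Spheres and Grassmann Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
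From a random start, the Lanczos method minimizes a Rayleigh quotient in dimension $d$ to accuracy $\eps$ in $O(\eps^{-1/2}\log d)$ steps. We prove that this rate does not require a quadratic objective. It holds for every smooth function on a sphere, or on a Grassmann manifold of fixed rank, that is star-convex with respect to the projection retraction. This class contains all Rayleigh quotients, saddle points included. On the sphere, a deterministic algorithm needs at most $1+15\sqrt{L/\eps}\,\arsinh D$ gradients, where $L$ is the smoothness constant and $D$ is the initial retraction distance to the minimizer. The bound is optimal for every $D$. It is Nesterov's rate when $D$ is small and the Lanczos rate when $D$ is large. On the Grassmann manifold of $k$-planes, a randomized algorithm needs $O_k(\sqrt{L/\eps}\log d)$ evaluations from a random start, which is optimal in high dimension. Neither result assumes a warm start, strong convexity or bounded distortion. Up to constants, the whole nonlinear class therefore has the same gradient complexity as the symmetric eigenvalue problem.
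\end{abstract}

\section{Introduction}

Many estimators in statistics and machine learning are directions or subspaces. Fr\'echet means of directional data, principal components and low-rank factorizations are all computed by minimizing a function on a sphere or a Grassmann manifold. These manifolds are compact, so every globally geodesically convex function on them is constant. Theorems on Riemannian acceleration consequently work in a region around the minimizer. In high dimension a random starting point is almost orthogonal to the minimizer, and reaching that region can be the main part of the problem.

\citet{lin} sought an accelerated method that uses only a cheap retraction $\R$ and does not need to be told whether the objective is convex. They defined convexity through $\R^{-1}$ in place of the Riemannian logarithm, and pointed out that this enlarges the class of objectives. Their bound after $N$ outer iterations is proportional to $d_\R^2/N^2$, where $d_\R$ is the retraction distance from the start to the minimizer. It assumes that $\R^{-1}$ is bi-Lipschitz and that the objective is strongly convex enough to offset the distortion. These assumptions are local. Even without them, $d_\R$ is of order $\sqrt d$ at a random point of the sphere, so a bound of this form asks for $\sqrt{d/\eps}$ iterations.

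For one family of objectives much more is known. The Lanczos method minimizes a Rayleigh quotient from a random start in $O(\eps^{-1/2}\log d)$ iterations \citep{kw}. Its analysis uses polynomials of a matrix and has no meaning for other objectives. In Euclidean space, Nesterov's method carries the worst-case rate of conjugate gradients from convex quadratics to all smooth convex functions. We ask for the corresponding extension of the Lanczos rate.

The answer is the convexity inequality of \citet{lin} for the projection retraction, imposed only toward the minimizer. We call this \emph{retraction star-convexity}, and we prove three results about it.
\begin{enumerate}
\item On the sphere, $1+15\sqrt{L/\eps}\,\arsinh(d_\R)$ gradients suffice (Theorem~\ref{thm:sphere}). A large initial distance thus enters only through its logarithm. The algorithm runs an accelerated method in a tangent space and periodically moves the base point to the \emph{dual} iterate.
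\item On the Grassmann manifold of $k$-planes, $C_k\sqrt{L/\eps}\,(1+\log(1/\omega))$ evaluations suffice in expectation, where $\omega$ is the product of the cosines of the initial principal angles (Theorem~\ref{thm:grass}). Here the errors caused by momentum have no useful a priori bound. We show that large errors reveal a rank-one move that increases $\omega$.
\item The first bound is optimal among deterministic algorithms for every initial distance (Theorem~\ref{thm:lower}). From a random start and for fixed $k$, both are optimal in high dimension among randomized algorithms (Corollary~\ref{cor:random}).
\end{enumerate}
The constant $C_k$ does not depend on $d$, $L$ or $\eps$, but it grows like $k^{O(k)}$. The second result is therefore a complexity theorem for fixed rank, and we do not propose its algorithm for practical use.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} introduces the function class and states the algorithms and theorems. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The main proofs are in the Appendix.

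\section{Related work}\label{sec:related}

\citet{zs} obtain acceleration for geodesically strongly convex functions near the minimizer, and \citet{ky} treat bounded geodesically convex domains. The closest work on the sphere is \citet{mr}. He uses the gnomonic chart, which is our inverse retraction, to turn a geodesically convex problem on a cap of radius $r<\pi/2$ into a Euclidean problem with a relaxed convexity inequality; see also \citet{mr25}. His rate has a factor polynomial in $1/\cos r$, and he leaves open whether such factors can be avoided. We use the same chart but move its center. In our unconstrained setting the dependence becomes $\arsinh(\tan r)\le\log(2/\cos r)$, under a weaker convexity inequality.

\citet{adva} and \citet{av} show that the Rayleigh quotient is geodesically weakly quasi-convex with coefficient $\phi/\tan\phi$, where $\phi$ is the largest principal angle to the minimizer. Proposition~\ref{prop:examples}(a) is essentially their observation, written so that the coefficient no longer degenerates. \citet{avv} use it to accelerate Riemannian gradient descent for the eigenvalue problem, starting within $O(\mathrm{gap}^{3/4})$ of the solution. Gradient alignment conditions on the sphere are also studied by \citet{wzd}. The accelerated guarantees with logarithmic dependence on the initial overlap that we know of, such as \citet{kw}, \citet{mm} and \citet{xu}, are for quadratic objectives. \citet{ser} prove a matching lower bound for randomized algorithms.

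Several of our tools are borrowed. The inner loop on the sphere is the accelerated line-search method for Euclidean star-convex functions, which goes back to Nemirovski; see \citet{nggd} and, for bisection, \citet{hss}. Exponentially distributed steps replace the line search in \citet{ww}, following \citet{even}, and the integration by parts we apply to them appears in \citet{zc}. Determinants of overlaps serve as potentials for subspace estimation in \citet{desa} and \citet{zb}. The new ingredients are the recentering argument on the sphere and the conversion of momentum errors into progress on the Grassmann manifold.

\section{Globally accelerated algorithms on spheres and Grassmann manifolds}\label{sec:main}

\subsection{Star-convex functions with respect to the projection retraction}

Let $\mathcal M$ be the Grassmann manifold $\Gr(d,k)$, or the sphere $\Sph$, in which case $k=1$. We represent a point by a frame, that is, a $d\times k$ matrix $U$ with orthonormal columns. Tangent vectors at $U$ are the $d\times k$ matrices $X$ with $U^\top X=0$. Inner products and unmarked norms are Frobenius, and $\nabla f$ is the Riemannian gradient. The projection retraction and its inverse are
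\[
\R_U(X)=(U+X)(I+X^\top X)^{-1/2},\qquad \R_U^{-1}V=V(U^\top V)^{-1}-U .
\]
The inverse is defined when $U^\top V$ is invertible, and on the sphere when it is positive. The retraction distance is $d_\R(U,V)=\|\R_U^{-1}V\|$. The singular values of $\R_U^{-1}V$ are the tangents of the principal angles between $U$ and $V$.

\begin{definition}
A $C^1$ function $f:\mathcal M\to\mathbb R$ is \emph{$L$-smooth} if, for all $U$ and all tangent vectors $X$ at $U$,
\begin{equation}\label{eq:smooth}
f(\R_UX)\le f(U)+\ip{\nabla f(U)}{X}+\tfrac L2\|X\|^2 .
\end{equation}
\end{definition}

\begin{definition}
Let $U^*$ be a global minimizer of $f$ and let $f^*=f(U^*)$. We call $f$ \emph{retraction star-convex at $U^*$} if
\begin{equation}\label{eq:star}
f^*\ge f(U)+\ip{\nabla f(U)}{\R_U^{-1}U^*}
\end{equation}
whenever $\R_U^{-1}U^*$ is defined.
\end{definition}

The \emph{overlap} of $U$ is $\omega(U)=|\det(U^\top U^*)|\in[0,1]$. Condition \eqref{eq:star} allows saddle points and maxima on the set $\{\omega=0\}$. An \emph{$\eps$-minimizer} is a point with $f(U)-f^*\le\eps$.

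\begin{proposition}\label{prop:examples}
The following $C^1$ functions are retraction star-convex at $U^*$.
\begin{enumerate}
\item[(a)] $f(U)=\tr(U^\top AU)$, where $A$ is symmetric and $U^*$ consists of eigenvectors for its $k$ smallest eigenvalues. This function is $2(\lambda_{\max}(A)-\lambda_{\min}(A))$-smooth.
\item[(b)] The restriction to $\Sph$ of a convex $C^1$ function $h$ on $\mathbb R^d$ that is minimal on the ray through $U^*$. Likewise, the restriction to $\Gr(d,k)$ of a convex $C^1$ function $h$ on $\mathbb R^{d\times k}$ that is invariant under right multiplication by orthogonal matrices and minimal at every $U^*C$, $C\in\mathbb R^{k\times k}$.
\item[(c)] $h(f_1,\dots,f_p)$, where each $f_i$ is retraction star-convex at $U^*$ and $h$ is convex, $C^1$ and nondecreasing in each argument.
\item[(d)] A function on $\Sph$ that is geodesically convex on the open hemisphere centered at its global minimizer $U^*$.
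\end{enumerate}
\end{proposition}

\begin{proof}
(a) Write $AU^*=U^*\Gamma$ and $C=U^\top U^*$. Then
\[
\ip{\nabla f(U)}{\R_U^{-1}U^*}=2\tr(C\Gamma C^{-1})-2f(U)=2(f^*-f(U))\le f^*-f(U).
\]
For smoothness, use the singular value decomposition of $X$. A singular value $\sigma$ replaces a unit vector $u$ in the span of $U$ by $(u+\sigma v)/\sqrt{1+\sigma^2}$. With $a=u^\top Au$, $b=u^\top Av$ and $c=v^\top Av$, its contribution to $f(\R_UX)-f(U)-\ip{\nabla f(U)}X$ is
\[
\frac{\sigma^2(c-a-2\sigma b)}{1+\sigma^2}\le\sigma^2\sqrt{(c-a)^2+4b^2}\le\sigma^2(\lambda_{\max}(A)-\lambda_{\min}(A)).
\]
(b) Apply the gradient inequality for $h$ at $U$ to the point $U+\R_U^{-1}U^*=U^*(U^\top U^*)^{-1}$.

(c) The chain rule gives $\ip{\nabla f}{\R_U^{-1}U^*}\le\sum_i\partial_ih\cdot(f_i^*-f_i)\le f^*-f$.

(d) At angle $\phi$ from $U^*$, the vector $\R_U^{-1}U^*$ is the Riemannian logarithm multiplied by $\tan\phi/\phi\ge1$. The inner product of the logarithm with $\nabla f$ is at most $f^*-f\le0$.
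\end{proof}

\begin{lemma}\label{lem:basic}
If $f$ is $L$-smooth, then $\|\nabla f(U)\|^2\le2L(f(U)-f^*)$. If $\R_U^{-1}U^*$ is defined, then also $f(U)-f^*\le2kL$.
\end{lemma}

\begin{proof}
For the first claim take $X=-\nabla f(U)/L$ in \eqref{eq:smooth}. For the second, let $W$ be the geodesic midpoint of $U$ and $U^*$. As points of $\mathcal M$, $U=\R_W(X)$ and $U^*=\R_W(-X)$ for some $X$ with $\|X\|^2=d_\R^2(U^*,W)\le k$. Since $\nabla f(U^*)=0$, inequality \eqref{eq:smooth} gives $f(W)\le f^*+kL/2$. It also gives $f(U)+f^*\le2f(W)+kL$.
\end{proof}

\subsection{The algorithm on the sphere}

On the sphere we write $\theta$ for $U$. Algorithm~\ref{alg:sphere} works in epochs. Each epoch has a center $c$ and uses the pullback $F=f\circ\R_c$ on the tangent space $c^\perp$, whose gradient is
\[
\nabla F(y)=(1+\|y\|^2)^{-1/2}(I-cc^\top)\nabla f(\R_cy).
\]

\begin{algorithm}[ht]
\caption{$\mathcal A_S$: acceleration on the sphere}\label{alg:sphere}
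\DontPrintSemicolon
\KwIn{$\theta_0$, $L$, $\eps$}
Set $c=\theta_0$ and $n=\lfloor2\sqrt{32L/\eps}\rfloor$.\;
\For{each epoch}{
Set $F=f\circ\R_c$ and $x_0=z_0=0$.\;
\For{$t=0,\dots,n-1$}{
Find $y_t\in[x_t,z_t]$ with $F(y_t)\le F(x_t)$ and $\ip{\nabla F(y_t)}{z_t-y_t}\ge-\eps/4$.\;
Set $x_{t+1}=y_t-\frac1{2L}\nabla F(y_t)$ and $z_{t+1}=z_t-\frac{t+2}{8L}\nabla F(y_t)$.\;
Report $\R_c(x_{t+1})$.\;
}
Replace $c$ by $\R_c(z_n)$.\;
}
\end{algorithm}

The search for $y_t$ needs only function values. If $F(z_t)\le F(x_t)$, take $y_t=z_t$. Otherwise bisect $[x_t,z_t]$, keeping a subsegment $[y,y']$ with $y$ nearer to $x_t$ and $F(y)\le F(x_t)<F(y')$. Return $y_t=y$ as soon as
\begin{equation}\label{eq:bisect}
\|y'-y\|\le\min\Big\{1,\frac{\eps}{4L\|z_t-x_t\|}\Big\}.
\end{equation}

\begin{theorem}\label{thm:sphere}
Let $f:\Sph\to\mathbb R$ be $L$-smooth and retraction star-convex at $\theta^*$. Suppose that $\ip{\theta_0}{\theta^*}>0$ and $0<\eps\le L$. Then $\mathcal A_S$ reports an $\eps$-minimizer within
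\[
1+15\sqrt{L/\eps}\;\arsinh d_\R(\theta_0,\theta^*)
\]
iterations. Each of these iterations uses one gradient and $O(\log(2L/\eps))$ function values.
\end{theorem}

\begin{remark}
The algorithm knows neither $f^*$ nor the initial distance. Its new center may have a worse objective value than the old one. What improves is the overlap: an epoch that finds no $\eps$-minimizer multiplies $\ip c{\theta^*}$ by at least $\sqrt5$.
\end{remark}

\subsection{The algorithm on Grassmann manifolds}

Put $T=\R_U^{-1}U^*$. A step from $U$ changes the overlap according to
\begin{equation}\label{eq:ratio}
\frac{\omega(\R_UX)}{\omega(U)}=\frac{|\det(I+X^\top T)|}{\det(I+X^\top X)^{1/2}} .
\end{equation}
For $k=1$ the determinant in the numerator is affine in $X$. For $k\ge2$ it has higher-order terms in $X^\top T$, on which \eqref{eq:star} gives no information. Since $T$ can be arbitrarily large, these terms can destroy the overlap however short the step is.

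They can do so only if the steps are strongly correlated with $T$. We therefore record the second moments of the trajectory, return to $U$, and take a random rank-one step drawn from these moments. For a rank-one step the determinant is affine again.

The trajectory is produced by Algorithm~\ref{alg:mom}. There $V_{t+1}$ is the image of $W_t$ under the differential of $\R_{Y_t}$ at $X_t$, and $\|V_{t+1}\|\le\|W_t\|$.

\begin{algorithm}[ht]
\caption{$\mathcal A_M(Y_0,\Delta,P)$: momentum with random step lengths}\label{alg:mom}
\DontPrintSemicolon
Set $m=\lceil\sqrt{L/\Delta}\rceil$, $\lambda=P^{-8k-20}$, $b=P^2/\lambda$, $n=2mb$.\;
Set $\eta=\lambda/(m^2\Delta)$, $\beta=m/(m+1)$, $V_0=0$.\;
\For{$t=0,\dots,n-1$}{
Draw $\xi_t\sim\mathrm{Exp}(1)$ independently and set $g_t=\nabla f(Y_t)$.\;
$W_t=\beta(V_t-\frac\eta2g_t)$, \quad $X_t=-\eta g_t+\xi_tW_t$, \quad $Y_{t+1}=\R_{Y_t}(X_t)$.\;
$V_{t+1}=(I-Y_{t+1}Y_{t+1}^\top)W_t(I+X_t^\top X_t)^{-1/2}$.\;
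}
\KwOut{a frame among $Y_0,\dots,Y_n$ with the least value of $f$, and $S=\sum_{t<n}(X_tX_t^\top+W_tW_t^\top)$}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\mathcal A_G$: acceleration on $\Gr(d,k)$}\label{alg:grass}
\DontPrintSemicolon
\KwIn{$U_0$, $L$, $\eps$}
Set $U=U_0$, and let $J$ be the least positive integer with $4^J\eps\ge2kL$.\;
\For{each phase}{
Set $Y^{(J)}=U$.\;
\For{$j=J,\dots,1$}{
$(Y^{(j-1)},S_j)=\mathcal A_M(Y^{(j)},\Delta_j,P_j)$ with $\Delta_j=4^{j-1}\eps$ and $P_j=1000kj$.\;
}
Report $Y^{(0)}$.\;
Set $\Sigma=\sum_{j=1}^J\frac1{4j^2}\big(\frac1kY^{(j)}Y^{(j)\top}+S_j/\tr S_j\big)$, with $0/0=0$.\;
Draw independent $v\sim N(0,\Sigma)$, $w\sim N(0,I_k/k)$ and a standard Cauchy $\zeta$.\;
Replace $U$ by $\R_U\big(\zeta(I-UU^\top)vw^\top\big)$.\;
}
\end{algorithm}

The matrices $S_j$ and $\Sigma$ need not be formed. A Gaussian vector with covariance $S_j$ can be accumulated as a Gaussian combination of the columns of the $X_t$ and $W_t$. The algorithm thus needs $O(dk)$ memory and $O(dk^2)$ arithmetic operations per gradient.

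\begin{theorem}\label{thm:grass}
Let $f:\Gr(d,k)\to\mathbb R$ be $L$-smooth and retraction star-convex at $U^*$. Suppose that $\omega(U_0)>0$ and $0<\eps\le L$. The expected number of evaluations of $f$ and $\nabla f$ until $\mathcal A_G$ reports an $\eps$-minimizer is at most
\[
C_k\sqrt{L/\eps}\,\Big(1+\log\frac1{\omega(U_0)}\Big),
\]
where $C_k=(2k)^{O(k)}$ depends only on $k$.
\end{theorem}

\begin{remark}\label{rem:adapt}
Star-convexity need not be verified in advance. Following \citet{paquette} and \citet{lin}, keep an additional point $\bar U$, initially the starting point. After each iteration, take a retracted gradient step with step size $1/L$ from the better of $\bar U$ and the latest report, and call the result $\bar U$. This doubles the number of gradients, and $\bar U$ is at least as good as every report so far. By \eqref{eq:smooth}, each added step lowers $f(\bar U)$ by at least $\|\nabla f\|^2/(2L)$. So for \emph{every} $L$-smooth $f$, one of the first $N$ added gradients has squared norm at most $2L(f(U_0)-f^*)/N$.
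\end{remark}

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Let $L,D>0$, let $N\ge1$ and $N'\ge0$ be integers, and let $d\ge k(N+N'+1)+N$. Consider a deterministic algorithm on $\mathcal M$ that is given $U_0$, queries fewer than $N$ gradients and at most $N'$ further function values, and outputs $\hat U$. There is an $L$-smooth function $f(U)=\tr(U^\top AU)$, retraction star-convex at a point $U^*$ with $d_\R(U_0,U^*)\le D$, for which
\[
f(\hat U)-f^*\ge\frac L{96}\min\Big\{1,\frac{\arsinh^2D}{N^2}\Big\}.
\]
\end{theorem}

For $\eps<L/96$, at least $\sqrt{L/(96\eps)}\,\arsinh D-1$ gradients are therefore necessary in sufficiently high dimension, even if function values are not counted. This matches Theorem~\ref{thm:sphere}. Without a given starting point, the complexity is as follows.

\begin{corollary}\label{cor:random}
Fix $k$ and let $0<\eps\le L$. From a uniformly random start, an $\eps$-minimizer of an $L$-smooth retraction star-convex function on $\Sph$ or $\Gr(d,k)$ can be found with $O_k(\sqrt{L/\eps}\log d)$ gradients in expectation. If $\eps/L$ is below an absolute constant and $d$ exceeds a fixed polynomial in $k$ and $L/\eps$, then every randomized algorithm that succeeds with probability $1/2$ on this class needs $\Omega(\sqrt{L/\eps}\log d)$ evaluations.
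\end{corollary}

The proofs of the three theorems and of the corollary are in the Appendix.

\section{Examples}\label{sec:examples}

\subsection{Extrinsic Fr\'echet means and principal subspaces}

For observations $V_1,\dots,V_p\in\Gr(d,k)$, the extrinsic Fr\'echet function is
\[
f(U)=\frac1p\sum_{i=1}^p\|UU^\top-V_iV_i^\top\|^2=2k-2\tr(U^\top\bar AU),\qquad \bar A=\frac1p\sum_{i=1}^pV_iV_i^\top .
\]
By Proposition~\ref{prop:examples}(a), it is $4$-smooth and retraction star-convex for every data set, however dispersed. Principal component analysis is covered in the same way, with no eigengap. For these quadratic problems the rate in Corollary~\ref{cor:random} is the known rate of block Krylov methods \citep{mm}. Here it follows from \eqref{eq:smooth} and \eqref{eq:star} alone.

\subsection{Nonzero solutions of homogeneous conic systems}

Let $K$ be a closed convex cone, and suppose that the system $Ax\in K$ has a nonzero solution. The difficulty is to exclude $x=0$. The function $h(x)=\frac12\dist^2(Ax,K)$ is convex and vanishes on a ray, so its restriction $f$ to the sphere is retraction star-convex by Proposition~\ref{prop:examples}(b). It is $\|A\|_{\rm op}^2$-smooth, because $\nabla h$ is Lipschitz with that constant and
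\[
f(\R_\theta x)=h(\theta+x)/(1+\|x\|^2)\le h(\theta+x).
\]
For $0<\delta\le1$, Corollary~\ref{cor:random} gives a \emph{unit} vector $\theta$ with $\dist(A\theta,K)\le\delta\|A\|_{\rm op}$ after $O(\delta^{-1}\log d)$ iterations in expectation. No interior point, margin or condition number is assumed. In comparison, fixing a random normalization $\ip{\theta_0}x=\pm1$ and applying Nesterov's bound gives $O(\delta^{-1}\sqrt d)$ iterations with constant probability. The objective is quadratic only in special cases, so the Krylov analysis does not apply.

\section{Conclusion and Discussion}\label{sec:conclusion}

Star-convexity with respect to the projection retraction supports acceleration from almost every starting point of a sphere (up to sign) or of a Grassmann manifold. The resulting class stands to the Lanczos method as smooth convex functions stand to conjugate gradients: it is nonlinear, and its quadratic members are already the hardest up to constants.

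Two limitations remain. We do not know whether $C_k$ can be made polynomial in $k$. Also, intrinsic Fr\'echet functions of dispersed data and matrix completion losses need not satisfy \eqref{eq:star}. For them we claim only the stationarity guarantee of Remark~\ref{rem:adapt}, when they are $L$-smooth.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:sphere}}

Fix a center $c$ with $\ip c{\theta^*}>0$. Put $F=f\circ\R_c$, $T=\R_c^{-1}\theta^*$, and
\[
\mathcal B=\{y\in c^\perp:\|y-T\|\le\|T\|\}=\{y\in c^\perp:2\ip yT\ge\|y\|^2\}.
\]
For $y,z\in c^\perp$ with $1+\ip yz>0$, we have the identity
\begin{equation}\label{eq:chart}
\R^{-1}_{\R_cy}(\R_cz)=w(y,z)\,D\R_c(y)[z-y],\qquad w(y,z)=\frac{1+\|y\|^2}{1+\ip yz}.
\end{equation}
Indeed, let $\Pi$ be the orthogonal projection onto $(c+y)^\perp$. The left side equals $\Pi(c+z)\sqrt{1+\|y\|^2}/(1+\ip yz)$. Moreover $\Pi(c+z)=\Pi(z-y)$ and $D\R_c(y)=\Pi/\sqrt{1+\|y\|^2}$.

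If $\|z-y\|\le1$, then $|\ip y{z-y}|\le(1+\|y\|^2)/2$. In that case $w=w(y,z)\in[2/3,2]$, and \eqref{eq:smooth} gives
\begin{equation}\label{eq:chartsmooth}
F(z)\le F(y)+w\ip{\nabla F(y)}{z-y}+\tfrac L2w^2\|z-y\|^2 .
\end{equation}
This justifies the bisection. For its final segment $[y,y']$, of length $\ell$, the inequality $F(y')>F(y)$ forces $\ip{\nabla F(y)}{y'-y}\ge-L\ell^2$. Hence $\ip{\nabla F(y)}{z_t-y}\ge-L\ell\|z_t-x_t\|\ge-\eps/4$ by \eqref{eq:bisect}.

The next lemma shows that on $\mathcal B$ the chart costs only a factor of two, however large $T$ is.

\begin{lemma}\label{lem:chart}
Let $y\in\mathcal B$, $G=\nabla F(y)$ and $x=y-G/(2L)$. Then $\|G\|\le2L$, $x\in\mathcal B$, and
\[
\ip G{y-T}\ge\tfrac12(F(y)-f^*),\qquad F(x)\le F(y)-\frac{\|G\|^2}{4L}.
\]
\end{lemma}

\begin{proof}
Since $1+\ip yT\ge1+\|y\|^2/2$, we have $\ip{\R_cy}{\theta^*}>0$ and $0<w(y,T)\le2$. By \eqref{eq:star} and \eqref{eq:chart}, $w(y,T)\ip G{y-T}\ge F(y)-f^*$. This proves the first inequality.

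Lemma~\ref{lem:basic} gives $\|G\|^2\le2L(F(y)-f^*)\le4L^2$. Thus $\ip G{y-T}\ge\|G\|^2/(4L)$, which is equivalent to $\|x-T\|\le\|y-T\|$. Finally $\|x-y\|\le1$, so \eqref{eq:chartsmooth} gives $F(y)-F(x)\ge(w/2-w^2/8)\|G\|^2/L$. The coefficient is at least $5/18$ for $w\in[2/3,2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Say that an iteration \emph{fails} if its report is not an $\eps$-minimizer. Let
\[
\nu=\sqrt{32L/\eps},\qquad \tilde F=F-f^*-\eps/2,\qquad a_t=\frac{t+2}{8L}.
\]
Put $A_0=0$ and $A_{t+1}=2La_t^2=(t+2)^2/(32L)$. We claim that, if the first $t$ iterations of an epoch fail, then $x_t,z_t\in\mathcal B$ and
\begin{equation}\label{eq:lyap}
A_t\tilde F(x_t)+\tfrac12\|z_t-T\|^2\le\tfrac12\|T\|^2 .
\end{equation}
This is clear for $t=0$. Suppose it holds for $t$. Then $y_t\in\mathcal B$, so $x_{t+1}\in\mathcal B$. With $G=\nabla F(y_t)$, the line search and Lemma~\ref{lem:chart} give
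\begin{align*}
\tfrac12\|z_{t+1}-T\|^2-\tfrac12\|z_t-T\|^2
&=-a_t\ip G{z_t-y_t}-a_t\ip G{y_t-T}+\tfrac12a_t^2\|G\|^2\\
&\le-\tfrac12a_t\tilde F(y_t)+A_{t+1}\big(\tilde F(y_t)-\tilde F(x_{t+1})\big).
\end{align*}
Now $A_{t+1}-a_t/2=t(t+2)/(32L)\in[0,A_t]$. Also $\tilde F(y_t)\le\tilde F(x_t)$, and $\tilde F(x_t)>0$ if $t\ge1$. The right side is therefore at most $A_t\tilde F(x_t)-A_{t+1}\tilde F(x_{t+1})$, which proves \eqref{eq:lyap} for $t+1$. If this iteration also fails, then $\tilde F(x_{t+1})>\eps/2$, so $z_{t+1}\in\mathcal B$. The claim follows.

After $t\ge1$ failures, \eqref{eq:lyap} yields
\begin{equation}\label{eq:gain}
\|z_t-T\|^2+(t+1)^2/\nu^2\le\|T\|^2 .
\end{equation}
Suppose a whole epoch fails. Since $n+1\ge2\nu$, we get $2\ip{z_n}T\ge\|z_n\|^2+4$, and hence
\[
\frac{\ip{\R_cz_n}{\theta^*}}{\ip c{\theta^*}}=\frac{1+\ip{z_n}T}{\sqrt{1+\|z_n\|^2}}\ge\frac{(1+\|z_n\|^2)+5}{2\sqrt{1+\|z_n\|^2}}\ge\sqrt5 .
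\]
Let $\Lambda=\arsinh\|T\|$, so that $\cosh\Lambda=1/\ip c{\theta^*}$. On $[0,\infty)$ the function $\log\cosh$ is increasing and $1$-Lipschitz. A failed epoch therefore decreases $\Lambda$ by at least $\log\sqrt5>0.8$. Its length $n\le2\nu$ is at most $2.5\nu$ times this decrease.

Since $\Lambda\ge0$, some epoch succeeds. By \eqref{eq:gain}, the number of failures in that epoch before its first success is at most $\nu\min\{\sinh\Lambda,2\}\le2.5\nu\Lambda$. In total there are at most $2.5\nu\arsinh d_\R(\theta_0,\theta^*)$ failures, and $2.5\sqrt{32}<15$.

Until the first success, $\|G\|\le2L$ gives $\|x_t\|,\|z_t\|=O(n^2)$. So \eqref{eq:bisect} is reached after $O(\log(2L/\eps))$ halvings.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grass}}

We first bound the motion in $\mathcal A_M$. This step does not use star-convexity. Note that $\eta\le1/L$.

\begin{lemma}\label{lem:energy}
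If $f(Y_0)-f^*\le4\Delta$, then $\E\tr S\le32\lambda/m$.
\end{lemma}

\begin{proof}
Define
\[
\mathcal E_t=f(Y_t)-\ip{g_t}{V_t}+\frac{\|V_t\|^2}\eta=f(Y_t)-\frac\eta4\|g_t\|^2+\frac{\|W_t\|^2}{\eta\beta^2}.
\]
Then $\mathcal E_0=f(Y_0)$, and $\mathcal E_t\ge f^*$ by Lemma~\ref{lem:basic}. Let $\E_t$ denote expectation given $\xi_0,\dots,\xi_{t-1}$, and put $\varphi(s)=f(\R_{Y_t}(-\eta g_t+sW_t))$. Integration by parts against $e^{-s}$ gives $\E_t[\varphi(\xi_t)-\varphi'(\xi_t)]=\varphi(0)$. Here $\varphi(\xi_t)=f(Y_{t+1})$ and $\varphi'(\xi_t)=\ip{g_{t+1}}{V_{t+1}}$, while $\varphi(0)\le f(Y_t)-\eta\|g_t\|^2/2$ by \eqref{eq:smooth}. Using $\|V_{t+1}\|\le\|W_t\|$ and $\beta^{-2}-1\ge2/m$, we obtain
\[
\E_t\mathcal E_{t+1}\le\mathcal E_t-\frac\eta4\|g_t\|^2-\frac2{m\eta}\|W_t\|^2 .
\]
Since $\E\xi_t^2=2$, it follows that
\[
\E\tr S\le\E\sum_{t<n}\big(2\eta^2\|g_t\|^2+5\|W_t\|^2\big)\le8m\eta\cdot4\Delta=32\lambda/m .\qedhere
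\]
\end{proof}

Now fix a phase with center $U$ and $\omega(U)>0$. Put $T=\R_U^{-1}U^*$ and $B=U+T$. For a frame $Y$ and a tangent vector $X$ at $Y$, define
\[
q(Y)=\det(Y^\top B),\qquad \hat q_Y(X)=q(\R_YX)=\frac{\det(Y^\top B+X^\top B)}{\det(I+X^\top X)^{1/2}} .
\]
Thus $q(U)=1$ and $|q(Y)|=\omega(Y)/\omega(U)$. If $q(Y)\ne0$, then $\R_Y^{-1}U^*=B(Y^\top B)^{-1}-Y$, and Jacobi's formula gives $D\hat q_Y(0)[X]=q(Y)\ip X{\R_Y^{-1}U^*}$. So star-convexity implies
\begin{equation}\label{eq:qstar}
-D\hat q_Y(0)[\nabla f(Y)]\ge q(Y)\,(f(Y)-f^*)\qquad\text{whenever }q(Y)>0 .
\end{equation}

\begin{lemma}\label{lem:level}
Run $\mathcal A_M(Y_0,\Delta,P)$ with an integer $P\ge1000k$ and $f(Y_0)-f^*\le4\Delta$. With probability at least $1-6P^{-2}$ the following implication holds. If
\begin{equation}\label{eq:hyp}
q(Y_0)\ge\tfrac12,\qquad\|Y_0^\top B\|_{\rm op}\le P,\qquad\tr S+\tr(T^\top ST)\le P^2\tr S,
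\end{equation}
then the output frame $Y_+$ satisfies $f(Y_+)-f^*\le\Delta$ and $q(Y_+)\ge q(Y_0)-P^{-2}$.
\end{lemma}

\begin{proof}
Split $\{0,\dots,n-1\}$ into $2b$ consecutive blocks of length $m$. Let $\Xi_a$ be the sum of the $\xi_t$ over block $a$. We work on the event
\begin{equation}\label{eq:event}
\tr S\le\frac{32P^2\lambda}m,\qquad\max_a\Xi_a\le\frac{mP^2}{\sqrt\lambda},\qquad\sum_{a=1}^b\Xi_{2a}\ge\frac{mb}2 .
\end{equation}
The first condition fails with probability at most $P^{-2}$, by Lemma~\ref{lem:energy}. Since $\E\Xi_a^2\le2m^2$, the second fails with probability at most $4b\lambda/P^4=4P^{-2}$. By Chebyshev's inequality the third fails with probability at most $4/(mb)\le P^{-2}$. Assume \eqref{eq:hyp} and \eqref{eq:event}. The rest of the proof is deterministic.

\emph{Step 1: bounds along the trajectory.} Let $\|X\|_T^2=\|X\|^2+\|T^\top X\|^2$, so that $\|X^\top B\|\le\sqrt2\|X\|_T$. We have
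\begin{equation}\label{eq:sumsq}
\sum_{t<n}\big(\|X_t\|_T^2+\|W_t\|_T^2\big)=\tr S+\tr(T^\top ST)\le P^5\lambda/m .
\end{equation}
In particular $\|X_t\|_T\le1/4$, and $\sum_t\|X_t\|_T\le(nP^5\lambda/m)^{1/2}=\sqrt2P^{7/2}$. Since $Y_{t+1}^\top B=(I+X_t^\top X_t)^{-1/2}(Y_t^\top B+X_t^\top B)$, for all $t\le n$ we get
\begin{equation}\label{eq:upper}
\|Y_t^\top B\|_{\rm op}+1\le P+2P^{7/2}+1\le P^4,\qquad |q(Y_t)|\le P^{4k}.
\end{equation}
Write $\hat q_t=\hat q_{Y_t}$. For complex $X$ with $\|X\|_T\le1/2$, the eigenvalues of $X^\top X$ have absolute sum at most $1/4$, so $|\det(I+X^\top X)|\ge3/4$. Hence $\hat q_t$ extends holomorphically to this ball, with modulus at most $2P^{4k}$. Cauchy's estimate on a bidisc with radii $1/8$ gives
\begin{equation}\label{eq:hess}
|D^2\hat q_t(X)[V,W]|\le H\|V\|_T\|W\|_T\quad\text{for }\|X\|_T\le\tfrac14,\qquad H=128P^{4k}.
\end{equation}

\emph{Step 2: a recursion for the overlap.} Let
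\[
q_t=q(Y_t),\qquad s_t=-D\hat q_t(0)[g_t],\qquad r_t=D\hat q_t(0)[W_t].
\]
The derivative of the frame $\R_{Y_t}(X)$ at $X_t$ in the direction $W_t$ is $V_{t+1}+Y_{t+1}\Omega$ for a skew-symmetric $\Omega$. Since $q$ is invariant under right multiplication by $SO(k)$, we have $D\hat q_{t+1}(0)[V_{t+1}]=D\hat q_t(X_t)[W_t]$. Thus $r_0=\beta\eta s_0/2$, and by \eqref{eq:hess},
\begin{align*}
q_{t+1}&=q_t+\eta s_t+\xi_tr_t+e_t,&|e_t|&\le\tfrac H2\|X_t\|_T^2,\\
r_{t+1}&=\beta\big(r_t+e'_t+\tfrac\eta2s_{t+1}\big),&|e'_t|&\le H\|X_t\|_T\|W_t\|_T .
\end{align*}
Dropping the errors defines a comparison sequence
\begin{equation}\label{eq:Q}
Q_0=q_0,\qquad Q_{t+1}=Q_t+\eta s_t+\frac\eta2\,\xi_t\sum_{i\le t}\beta^{t-i+1}s_i .
\end{equation}
We have $1/3\le\beta^m\le1/2$. Summing block by block gives $\sum_{i<t<n}\beta^{t-i}\xi_t\le3\max_a\Xi_a$ for every $i$. With \eqref{eq:event} and \eqref{eq:sumsq}, for all $t\le n$,
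\[
|q_t-Q_t|\le\sum_i|e_i|+\frac{3mP^2}{\sqrt\lambda}\sum_i|e'_i|\le2HP^7\sqrt\lambda=256P^{-3}\le P^{-2}.
\]
If $s_i\ge0$ for all $i<t$, then $Q_t\ge Q_0\ge1/2$. So $q_t\ge Q_t/2>0$, and $s_t\ge0$ by \eqref{eq:qstar}. By induction $Q_t$ is nondecreasing, and $q_t\ge q_0-P^{-2}$ for all $t\le n$. This proves the assertion about $q(Y_+)$.

\emph{Step 3: exponential growth.} Suppose that $f(Y_t)-f^*>\Delta$ for all $t\le n$. Then $s_t\ge\Delta Q_t/2$ by \eqref{eq:qstar}. For $t$ in block $2a$, keep only the last $m$ terms of the sum in \eqref{eq:Q}. Since $\eta m\Delta=\lambda/m$, this gives
\[
Q_{2am}\ge Q_{2(a-1)m}\Big(1+\frac{\lambda\,\Xi_{2a}}{12m}\Big).
\]
By \eqref{eq:event} the fraction lies in $[0,1]$, where $\log(1+x)\ge x/2$. Hence $\log(Q_n/Q_0)\ge\lambda b/48=P^2/48$, and $q_n\ge\frac14\exp(P^2/48)$. For $P\ge1000k$ this exceeds $P^{4k}$, contradicting \eqref{eq:upper}.
\end{proof}

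\begin{lemma}\label{lem:dichotomy}
With probability at least $0.99$, the phase reports an $\eps$-minimizer or has $\tr(T^\top\Sigma T)>e^{10}k$.
\end{lemma}

\begin{proof}
Call level $j$ exceptional if $f(Y^{(j)})-f^*\le4\Delta_j$ but the implication in Lemma~\ref{lem:level} fails for it. Conditioning on $Y^{(j)}$ shows that some level is exceptional with probability at most $\sum_j6P_j^{-2}<0.01$.

Suppose that no level is exceptional and that $\tr(T^\top\Sigma T)\le e^{10}k$. The definition of $\Sigma$ gives
\[
\|T^\top Y^{(j)}\|\le2e^5jk,\qquad\tr(T^\top S_jT)\le4e^{10}j^2k\,\tr S_j .
\]
As $2e^5<300$, the last two conditions in \eqref{eq:hyp} hold at every level. At level $J$ we have $q(Y^{(J)})=1$, and $f(Y^{(J)})-f^*\le2kL\le4\Delta_J$ by Lemma~\ref{lem:basic}. Downward induction with Lemma~\ref{lem:level} now gives
\[
f(Y^{(j-1)})-f^*\le\Delta_j,\qquad q(Y^{(j-1)})\ge1-\sum_{i\ge j}P_i^{-2}\ge\tfrac12 .
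\]
For $j=1$ this says that the report is an $\eps$-minimizer.
\end{proof}

\begin{lemma}\label{lem:jump}
Let $U_+$ be the next center and let $\tau=\tr(T^\top\Sigma T)$. Then
\[
\E\Big[\log\frac{\omega(U_+)}{\omega(U)}\;\Big|\;U,\Sigma\Big]\ge3\cdot\mathbf 1\{\tau>e^{10}k\}-\log2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ratio} and $U^\top T=0$,
\[
\frac{\omega(U_+)}{\omega(U)}\ge\frac{|1+\zeta\,v^\top Tw|}{(1+\zeta^2\|v\|^2\|w\|^2)^{1/2}} .
\]
For real $a$, the Poisson formula for the half-plane gives
\[
\E\log|1+a\zeta|=\tfrac12\log(1+a^2),\qquad\tfrac12\E\log(1+a^2\zeta^2)=\log(1+|a|).
\]
Since $\tr\Sigma\le\pi^2/12<1$ and $\E\|w\|^2=1$, Jensen's inequality bounds the expected logarithm of the denominator by $\log2$. That of the numerator is $\frac12\E\log(1+(v^\top Tw)^2)\ge0$.

Now suppose $\tau>e^{10}k$. A standard normal $Z$ has $\E\log Z^2>-1.3$. Given $w$, the variable $v^\top Tw$ is centered normal with variance $w^\top T^\top\Sigma Tw$. This variance has the law of $(\tau/k)\sum_ip_iZ_i^2$, for independent standard normals $Z_i$ and a probability vector $(p_i)$. By concavity of the logarithm,
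\[
\tfrac12\E\log(v^\top Tw)^2\ge\tfrac12\log(\tau/k)+\E\log Z^2>3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grass}]
Let $\Phi=\log(1/\omega)\ge0$, and let $p(U)$ be the probability that a phase with center $U$ reports an $\eps$-minimizer. By Lemmas~\ref{lem:dichotomy} and~\ref{lem:jump},
\[
\E[\Phi(U_+)\mid U]\le\Phi(U)-3(0.99-p(U))+\log2\le\Phi(U)-2+3p(U).
\]
In particular, all centers have positive overlap almost surely. Let $N$ be the index of the first successful phase, and let $U_i$ be the center after $i$ phases. The event $\{N\ge i\}$ is determined before phase $i$, and $\E[\mathbf 1\{N\ge i\}\,p(U_{i-1})]=\Pr(N=i)$. Summing the last display over $i\le\min\{N,h\}$ gives, for every integer $h\ge1$,
\[
0\le\E\,\Phi(U_{\min\{N,h\}})\le\Phi(U_0)-2\,\E\min\{N,h\}+3 .
\]
Thus $\E N\le(\Phi(U_0)+3)/2$.

It remains to count the evaluations in one phase. Every $\Delta_j$ is at most $2kL$, so $\lceil\sqrt{L/\Delta_j}\rceil\le(1+\sqrt{2k})\,2^{1-j}\sqrt{L/\eps}$. A phase therefore costs at most an absolute constant times
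\[
\sqrt{kL/\eps}\;\sum_{j\ge1}2^{-j}(1000kj)^{8k+22}=(2k)^{O(k)}\sqrt{L/\eps}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use the resisting oracle of \citet{ny} with a geometrically weighted chain. Put
\[
\Lambda=\min\{\arsinh D,N\},\qquad\rho=e^{\Lambda/(2N)},\qquad\sigma=\min\{1,\Lambda/\sqrt{2N}\}.
\]
Let $e_0$ be the first column of $U_0$, and let $E$ be the span of the other columns. We will choose orthonormal vectors $e_1,\dots,e_N$ orthogonal to $U_0$. Write $x_i=\ip x{e_i}$, and let $x_\perp$ be the component of $x$ orthogonal to $E$ and to all the $e_i$. Define $A=(L/16)A_0$ by
\[
x^\top A_0x=\sum_{i=0}^{N-1}r_i^2+\|x_\perp\|^2,\qquad r_0=\sigma x_0-x_1,\quad r_i=\rho x_i-x_{i+1}\ \ (i\ge1).
\]
Then $0\preceq A_0\preceq(1+\rho)^2I\preceq8I$. By Proposition~\ref{prop:examples}(a), $f$ is $L$-smooth and retraction star-convex at the kernel $U^*$ of $A_0$, and $f^*=0$. The kernel is spanned by $E$ and $e_0+\sigma\sum_{i=1}^N\rho^{i-1}e_i$. Hence
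\[
d_\R^2(U_0,U^*)=\sigma^2\,\frac{e^\Lambda-1}{e^{\Lambda/N}-1}\le\frac{\Lambda(e^\Lambda-1)}2\le\sinh^2\Lambda\le D^2 .
\]

Choose $e_j$ when the $j$th gradient is requested, orthogonal to $U_0$, to the earlier $e_i$, and to all columns of all points queried so far. Choose the remaining $e_i$ in the same way after the output, and orthogonal to $\hat U$ as well. The bound on $d$ leaves room for these choices. If $x_i=0$ for all $i>j$, then $x^\top A_0x$ is determined by $e_0,\dots,e_j$, and $A_0x$ by $e_0,\dots,e_{j+1}$. So all answers are consistent with the final matrix. Fewer than $N$ gradients are requested, and hence $\hat U^\top e_N=0$.

Let $x_N=0$. Then $x_i=\sum_{j=i}^{N-1}\rho^{i-j-1}r_j$ for $i\ge1$, and $\sigma x_0=\sum_{j=0}^{N-1}\rho^{-j}r_j$. Young's convolution inequality and the Cauchy--Schwarz inequality give
\[
\sum_{i\ge1}x_i^2\le\frac{\|r\|^2}{(\rho-1)^2}\le\frac{4N^2}{\Lambda^2}\|r\|^2,\qquad
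x_0^2\le\frac{\min\{N,1+N/\Lambda\}}{\sigma^2}\|r\|^2\le\frac{2N^2}{\Lambda^2}\|r\|^2 .
\]
Thus $x^\top A_0x\ge\frac{\Lambda^2}{6N^2}\dist^2(x,E)$. Since $\dim E=k-1$, the squared distances from the columns of $\hat U$ to $E$ sum to at least one. Therefore $f(\hat U)\ge L\Lambda^2/(96N^2)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:random}}

\begin{proof}
Write $U_0=Z(Z^\top Z)^{-1/2}$, with $Z$ a standard Gaussian $d\times k$ matrix. Then $\omega(U_0)^2=\det(Z^\top U^*)^2/\det(Z^\top Z)$. By the inequalities of Hadamard and Jensen, the expected logarithm of the denominator is at most $k\log d$. The numerator is distributed as a product of $\chi^2$ variables with $1,\dots,k$ degrees of freedom, so its expected logarithm is at least $-1.3k$. Hence $\E\log(1/\omega(U_0))\le\frac k2\log(4d)$.

On $\Gr(d,k)$, apply Theorem~\ref{thm:grass}. On the sphere, alternate two runs of $\mathcal A_S$, from $\theta_0$ and $-\theta_0$. Almost surely one of them satisfies the hypothesis of Theorem~\ref{thm:sphere}, with $\arsinh d_\R\le\log(2/\omega(\theta_0))$.

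For the lower bound we use the main theorem of \citet{ser}. There are constants $c_1,c_2>0$ with the following property. For $\gamma\in(0,1/2]$ and $d\ge\mathrm{poly}(k,1/\gamma)$, there is a random symmetric matrix $M$ such that any randomized algorithm using at most $c_1k\gamma^{-1/2}\log d$ matrix-vector products finds a frame $U$ with
\[
\tr\big(U^\top(M^2)^{1/2}U\big)\ge(1-\gamma/12)\sum_{i\le k}\sigma_i(M)
\]
with probability at most $\exp(-d^{c_2})$. Their $M$ is a spiked Wigner matrix, conditioned so that its $k$ largest singular values $\sigma_i(M)$ are eigenvalues and $\|M\|_{\rm op}\le6$. Also $\|M\|_{\rm op}\ge1$ with probability tending to one as $d\to\infty$.

The function $f(U)=-\tr(U^\top MU)$ is $24$-smooth and retraction star-convex, and one evaluation costs $k$ products. When $\|M\|_{\rm op}\ge1$, every $(\gamma/12)$-minimizer satisfies the displayed inequality. Rescaling $f$ proves the claim.
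\end{proof}

\end{document}
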